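# Critical groups of degenerate C-stationary points for mathematical programs with complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the homology of the lower level sets of a mathematical program with complementarity constraints (MPCC) changes at a stationary point whose active gradients may be linearly dependent. The change is expressed by the active gradients, the Fritz John vectors and the Hessians of the Lagrange function. The formula needs neither a constraint qualification nor strict complementarity. Its only hypothesis is an algebraic second order condition. This condition holds exactly when no problem with the same derivatives up to order two has other C-stationary points accumulating at the point, and it holds at every strongly stable C-stationary point. Under a constraint qualification of Mangasarian–Fromovitz type, and for almost every linear perturbation of the objective alone, the formula reduces to a finite chain complex. This complex is given by the signs of the basic Lagrange vectors and is shifted by the quadratic index.

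**Keywords** MPCC · C-stationary point · Morse theory · Critical group · Basic Lagrange vector · Strong stability

**Mathematics Subject Classification** 90C33 · 90C31 · 58E05

## 1 Introduction

We study mathematical programs with complementarity constraints (MPCC)

$$P:\ \min_{x\in M}f(x),\qquad M=\{x\in\mathbb R^n:\ \min\{r_m(x),s_m(x)\}=0,\ m\in L,\ \ g_j(x)\ge0,\ j\in J\},$$

where $L=\{1,\dots,l\}$, $J$ is finite and all functions are of class $C^2$. An equation $h=0$ can be written as $\min\{h,1\}=0$, so standard nonlinear programs are included. Put $M^a=\{x\in M:f(x)\le a\}$. The change in the homology of $M^a$ at an isolated stationary point $\bar x$ is measured by the *critical groups*

$$C_q(\bar x)=H_q\big(M^{f(\bar x)},\,M^{f(\bar x)}\setminus\{\bar x\}\big).$$

Jongen, Rückmann and Shikhman [11] proved that a nondegenerate C-stationary point attaches one cell, whose dimension is its C-index; see also [16,17]. Nondegeneracy includes the linear independence of the active gradients (MPCC-LICQ).

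Hernández Escobar and Rückmann [9] take this result as their reason for studying C-stationarity. They characterize strong stability in the sense of Kojima [13] for a class of points at which MPCC-LICQ fails. At such points, however, the cell attachment theorem does not apply. The Lagrange vectors form a union of polyhedra, and different Lagrange vectors suggest different indices. Whether the topology changes there, and how, is left open.

We answer this question at the level of homology.

- Theorem 6.1 computes $C_*(\bar x)$ from first and second derivatives, without any constraint qualification. It assumes only an algebraic Condition R, which by Theorem 5.1 holds exactly when these derivatives force $\bar x$ to be isolated.
- Suppose that the constraint qualification C-MFCQ holds on $M$. For almost every linear perturbation of $f$, the critical groups of all C-stationary points are determined by the quadratic index and the signs of the basic Lagrange vectors of [9] (Theorems 6.2 and 6.3). The constraints are not perturbed.
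- Under C-MFCQ and Condition R, the groups bound from below the number of nondegenerate points of each C-index into which $\bar x$ splits (Theorem 6.5). If a form of strict complementarity also holds, the signed count is an Euler integral over the Lagrange vectors (Theorem 6.4).

The outcome differs sharply from the nondegenerate case. Even for linear data satisfying the standing assumptions of [9], all critical groups may vanish, and every finitely generated abelian group occurs as a critical group. We also show that, under the hypotheses of [9, Theorem 6.3], strong stability means that the Lagrange vectors form a combinatorial product of two polytopes, one for each sign.

The method rests on a simple observation. The set $\{\min\{r,s\}=0\}$ is the intersection of $\{r\ge0,s\ge0\}$ with $\{r\le0\}\cup\{s\le0\}$, and these three sets cover the plane. A Mayer–Vietoris argument therefore replaces the MPCC by a complex of inequality systems. The multipliers of these systems are precisely those of C-type.

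To our knowledge, the closest earlier results on degenerate systems are those of Agrachev [1] and Agrachev and Lerario [2]. They treat homogeneous quadratic maps with values in a convex cone, and Theorem 6.4 is modelled on their duality. Level sets of standard programs under MFCQ are studied in [8], and nondegenerate piecewise smooth functions in [3]. Section 5 adapts Kuo's approach to sufficiency of jets [14]. Theorem 6.2 parallels the splitting into tangential and normal Morse data [7]. The passage from cones to multipliers is in the spirit of the Fourier–Sato transform [12], and Corollary 6.1 has the shape of Hochster's formula [10]. The proofs of Theorems 6.3 and 6.5 extend arguments from [18] and [15], respectively.

Sections 2 and 3 provide notation and deformation results. Section 4 introduces the complex of sign patterns, and Section 5 treats Condition R. The main results are in Section 6, and Section 7 closes with some remarks.

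## 2 Preliminary notations and results

Homology is singular, with integer coefficients unless a field is indicated. We write $\tilde S(X)$ for the augmented singular complex, which has the empty simplex in degree $-1$. Thus $\tilde H_{-1}(\emptyset)=\mathbb Z$. The unit sphere of $\mathbb R^n$ is $\mathbb S$, and $B(x,\varepsilon)$ is a closed ball.

Given a level $a$, collect the data in one map $G=(G_i)_{i\in\mathcal I}$ with

$$G_0=a-f,\qquad G_j=g_j\ \ (j\in J),\qquad G_{m'}=r_m,\quad G_{m''}=s_m\ \ (m\in L).$$

Put $J_0=J\cup\{0\}$. Let $\Lambda$ be the closed set of all $(z,y)\in\mathbb R^{\mathcal I}\times\mathbb R^{\mathcal I}$ with

$$\begin{gathered}z_j\ge0\ \ (j\in J),\qquad y_j\ge0\ \ (j\in J_0),\qquad y_iz_i=0\ \ (i\ne0),\\ \min\{z_{m'},z_{m''}\}=0,\qquad y_{m'}y_{m''}\ge0\quad(m\in L).\end{gathered}$$

For $x\in M$, the sets of *Fritz John vectors* and of *Lagrange vectors* are

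$$\mathcal F(x)=\{y:(G(x),y)\in\Lambda,\ DG(x)^Ty=0\},\qquad \mathcal L(x)=\{y\in\mathcal F(x):y_0=1\}.$$

Following [9], $x$ is an *FJC point* if $\mathcal F(x)\ne\{0\}$, and it is *C-stationary* if $\mathcal L(x)\ne\emptyset$. The condition *C-MFCQ* holds at $x$ if $y_0>0$ for all nonzero $y\in\mathcal F(x)$. In that case $\mathcal L(x)$ is compact.

When a point $\bar x\in M$ is under consideration, we take $\bar x=0$ and $a=f(\bar x)$, and we put

$$A=DG(\bar x),\qquad Q_i(d)=d^TD^2G_i(\bar x)d,\qquad H(y)=-\sum_iy_iD^2G_i(\bar x).$$

So $H(y)$ is the Hessian of the Lagrange function, and $d^TH(y)d=-y^TQ(d)$. The rows of $A$ are denoted by $A_i$. We also use the following notation.

- $\mathcal A=\{i:G_i(\bar x)=0\}$ is the active set. It contains $0$.
- $I_{rs}\subset L$ is the set of biactive pairs, and $E$ is the set of active indices in the other pairs.
- $K=\{d:A_id=0,\ i\in\mathcal A\}$ and $I^*(y)=\{i\ne0:y_i\ne0\}$.
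- $\hat N$ is the number of active constraints minus the rank of their gradients.
- For $I\subset I_{rs}$, the polyhedron $\mathcal L(\bar x,I)$ consists of the Lagrange vectors that are nonnegative on the pairs in $I$ and nonpositive on those in $I^c=I_{rs}\setminus I$.

A Lagrange vector $y$ is *basic* if the rows $A_i$, $i\in E\cup I^*(y)$, are linearly independent; compare [9, Lemma 4.1].

The set $M^a$ is the zero set of the *residual* $\psi=\operatorname{res}\circ\,G$, where

$$\operatorname{res}(z)=\max\big\{0,\ -z_j\ (j\in J_0),\ |\min\{z_{m'},z_{m''}\}|\ (m\in L)\big\}.$$

Let $\psi(x)>0$. A signed unit vector $\epsilon e_i$ is *leading* at $x$ if $\epsilon G_i(x)=-\psi(x)$ and, in addition, either $i\in J_0$ and $\epsilon=1$, or $G_i(x)$ is the minimum of its pair. The *slope* of $\psi$ at $x$ is the minimum of $\|DG(x)^Ty\|$ over all convex combinations $y$ of leading vectors.

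Let $z$ arise from $G(x)$ by setting to zero all components of modulus at most $\psi(x)$. Then every such convex combination $y$ satisfies

$$(z,y)\in\Lambda,\qquad y_0z_0=0,\qquad\|y\|_1=1,\qquad\|G(x)-z\|_\infty\le\psi(x).\tag{2.1}$$

For maps on $\mathbb S$ we use the same definitions with tangential derivatives.

**Lemma 2.1** *Let $X$ be $\mathbb R^n$ or $\mathbb S$, let $\Omega\subset X$ be open, and let $T$ be an open interval. Let $\psi_t$, $t\in T$, be the residuals of a $C^1$ map $X\times T\to\mathbb R^{\mathcal I}$. Suppose that $\psi_t$ has slope greater than $\kappa>0$ at all $u\in\Omega$ with $0<\psi_t(u)<\delta$. Then there is a continuous map $\pi(u,t,\lambda)\in\Omega$, defined whenever $\psi_t(u)<\delta$, $X\cap B(u,\psi_t(u)/\kappa)\subset\Omega$ and $\lambda\in[0,1]$, such that*

$$\psi_t(\pi(u,t,\lambda))=(1-\lambda)\psi_t(u),\qquad\|\pi(u,t,\lambda)-u\|\le\lambda\psi_t(u)/\kappa .$$

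*Proof* Consider a point of $\Omega\times T$ with $0<\psi_t(u)<\delta$. Separation gives a unit tangent vector $v$ with $\epsilon D_uG_i\,v>\kappa$ for all leading $\epsilon e_i$. The leading vectors at nearby points are among these. Every one-sided directional derivative of $\psi_t$ is that of $-\epsilon G_i$ for some leading vector. A partition of unity thus yields a smooth vector field on this set, tangent to $X$ and of norm at most one, along which $\psi_t$ decreases at rate at least $\kappa$.

The trajectory from $u$ stays in $B(u,\psi_t(u)/\kappa)$, so it exists until $\psi_t$ tends to zero. For $\lambda<1$ let $\pi$ be its point with residual $(1-\lambda)\psi_t(u)$. This map is continuous, and it is Lipschitz in $\lambda$ with constant $\psi_t(u)/\kappa$. It therefore extends continuously to $\lambda=1$ and to $\psi_t(u)=0$. □

## 3 Auxiliary results on lower level sets

In metric critical point theory, $x^0\in M$ is *noncritical* if there are $\kappa>0$ and a continuous map $h(x,s)\in M$, defined for $x\in M$ near $x^0$ and small $s\ge0$, with

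$$\|h(x,s)-x\|\le s/\kappa,\qquad f(h(x,s))\le f(x)-s .$$

We use the following case of Corvellec's second deformation lemma [6]. Let $M\cap f^{-1}[\alpha,\beta]$ be compact. Suppose that no critical value lies in $(\alpha,\beta)$ and that only finitely many critical points have the value $\alpha$. Then $M^\alpha$ is a weak deformation retract of the set obtained from $M^\beta$ by deleting the critical points of level $\beta$.

**Theorem 3.1** *Let $M\cap f^{-1}[a,b]$ be compact and contain finitely many FJC points $x^1,\dots,x^p$, $p\ge0$, all on one level $c\in(a,b)$. Then $H_*(M^b,M^a)\cong\bigoplus_\nu C_*(x^\nu)$.*

*Proof* Let $x^0\in M$ not be an FJC point, and let $\psi_t$ be the residual for the level $t$. Its slope is bounded away from zero for $(x,t)$ near $(x^0,f(x^0))$, since otherwise a limit in (2.1) would be a nonzero element of $\mathcal F(x^0)$. The map $h(x,s)=\pi(x,f(x)-s,1)$ shows that $x^0$ is noncritical.

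Hence the critical points in $f^{-1}[a,b]$ form a subset $\Sigma$ of $\{x^1,\dots,x^p\}$. The deformation lemma and excision give

$$H_*(M^b,M^a)\cong H_*(M^c,M^c\setminus\Sigma)\cong\bigoplus_{x\in\Sigma}C_*(x).$$

A noncritical $x^\nu$ has trivial critical groups. Indeed, let $\theta$ be a small bump function at $x^\nu$. Then $h(x,\lambda\theta(x))$, $\lambda\in[0,1]$, deforms the pair $(M^c,M^c\setminus\{x^\nu\})$ into its second member. □

For several critical levels, the exact sequences of triples yield the usual Morse inequalities and the additivity of Euler characteristics.

**Lemma 3.1** *Suppose that $\varepsilon^2-\|x\|^2\ge0$ is among the constraints, that C-MFCQ holds on $M$, and that no FJC point lies on the levels $a<b$. Let $\tilde P$ arise from a perturbation of the other data that is sufficiently $C^1$-small on $B(0,2\varepsilon)$. Then $H_*(\tilde M^b,\tilde M^a)\cong H_*(M^b,M^a)$.*

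*Proof* There are $\kappa>0$ and $\delta\in(0,\varepsilon^2/4)$ such that, for both levels and all $\tilde P$ near $P$, the slope exceeds $\kappa$ wherever the residual lies in $(0,4\delta)$. Otherwise a limit in (2.1) would give $x\in M$ and a nonzero $y\in\mathcal F(x)$ with $y_0G_0(x)=0$, which is excluded.

Put $V_s=(\{\psi_b<s\},\{\psi_a<s\})$ and define $\tilde V_s$ likewise. By Lemma 2.1, for $s\le4\delta$ the inclusions $(M^b,M^a)\subset V_s$ and $(\tilde M^b,\tilde M^a)\subset\tilde V_s$ induce isomorphisms in homology. For small perturbations,

$$V_\delta\subset\tilde V_{2\delta}\subset V_{3\delta}\subset\tilde V_{4\delta}.$$

Any two consecutive inclusions compose to an isomorphism in homology. Hence the middle one induces an isomorphism. □

## 4 Sign patterns of Lagrange vectors

**Definition 4.1** Let $\mathsf W$ be the free chain complex with generator $(-,-)$ in degree $1$, generators $(+,+),(-,0),(0,-)$ in degree $0$, generator $(0,0)$ in degree $-1$, and

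$$\partial(-,-)=(-,0)-(0,-),\qquad\partial(+,+)=\partial(-,0)=\partial(0,-)=(0,0).$$

The generators of $\mathsf W^{\otimes l}$ are called *patterns*. We view a pattern as a vector $\tau\in\{1,0,-1\}^{\mathcal I}$ by putting $\tau_j=1$ for $j\in J_0$. Let $\Theta$ be the set of patterns with $\tau_i\ge0$ for all $i\notin\mathcal A$.

The differential replaces signs by zeros, so $\Theta$ spans a subcomplex. Subsets $X_\tau\subset\mathbb S$, $\tau\in\Theta$, form a *pattern family* if $X_\tau\subset X_{\tau'}$ whenever $\tau'$ arises from $\tau$ by such replacements. Its *total complex* is the subcomplex

$$\operatorname{Tot}(X_\bullet)=\bigoplus_{\tau\in\Theta}\tau\otimes\tilde S(X_\tau)\ \subset\ \mathsf W^{\otimes l}\otimes\tilde S(\mathbb S).$$

The *degree filtration* by $\deg\tau$ has the $2l+1$ quotients $\bigoplus_{\deg\tau=p}\tau\otimes\tilde S(X_\tau)$, $|p|\le l$. Consequently, an inclusion that is a homology isomorphism for each $\tau$ is one for the total complexes.

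**Lemma 4.1** *Let $z:\mathbb S\to\mathbb R^{\mathcal I}$ be continuous and let $\delta>0$, with $z_i\ge\delta$ for $i\notin\mathcal A$. Put*

$$U=\{u:\operatorname{res}z(u)<\delta\},\qquad U_\tau=\{u:\tau_iz_i(u)>-\delta\text{ for all }i\}.$$

*Then $H_*(\operatorname{Tot}(U_\bullet))\cong\tilde H_*(U)$, naturally with respect to increasing $\delta$.*

*Proof* Let $\omega$ be a singular simplex, possibly empty, on which $z_j>-\delta$ for all $j\in J_0$. Let $\mathsf W_m(\omega)\subset\mathsf W$ be spanned by those generators allowed in $\Theta$ for the pair $m$ whose two inequalities hold on $\omega$. As a group,

$$\operatorname{Tot}(U_\bullet)=\bigoplus_\omega\Big(\bigotimes_m\mathsf W_m(\omega)\Big)\otimes\omega .$$

Call $\omega$ *small* if each $\mathsf W_m(\omega)$ contains a generator of degree $0$. Call it *good* if each contains $(+,+)$ and a second generator of degree $0$. Both properties pass to faces, and the empty simplex is good.

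The small simplices are those subordinate to an open cover of $\mathbb S$, and the good ones are those subordinate to an open cover of $U$. By the theorem on small simplices, we may restrict $\operatorname{Tot}(U_\bullet)$ to small simplices and $\tilde S(U)$ to good ones.

The complex $\mathsf W_m(\omega)$ always contains $(0,0)$. It contains $(-,-)$ exactly when it contains both $(-,0)$ and $(0,-)$. Hence, for small $\omega$, it is acyclic unless it contains $(+,+)$ and a second generator of degree $0$. In that case the coefficient of $(+,+)$ is a chain map onto $\mathbb Z$ with acyclic kernel.

Now filter by $\dim\omega$ and apply the Künneth formula. The quotient of the small part of the total complex by the good part is acyclic. On the good part, the coefficient of the all-plus pattern is a homology isomorphism onto the complex of good simplices. All these maps commute with increasing $\delta$. □

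**Definition 4.2** For $\tau\in\Theta$ put

$$\mathcal F_\tau=\{y:\ A^Ty=0,\ \ y_i\in\tau_i\mathbb R_+\ (i\in\mathcal A),\ \ y_i=0\ (i\notin\mathcal A)\},$$

$$N_\tau=\{d\in\mathbb S:\ \tau_iA_id\ge0\ (i\in\mathcal A),\ \ d^TH(y)d\le0\text{ for all }y\in\mathcal F_\tau\}.$$

The polyhedral cones $\mathcal F_\tau$ have union $\mathcal F(\bar x)$. It suffices to impose the quadratic inequality for their finitely many extreme rays. So the sets $N_\tau$ form a pattern family of compact semialgebraic sets.

**Definition 4.3** For a generator $\tau$ of $\mathsf W^{\otimes I_{rs}}$, let $\mathcal L_\tau$ be the set of Lagrange vectors with $y_i\in\tau_i\mathbb R_+$ for all indices $i$ of biactive pairs. The generators with $\mathcal L_\tau=\emptyset$ span a subcomplex. The quotient by it is the *multiplier complex* $\mathsf W(\bar x)$.

Under C-MFCQ each $\mathcal L_\tau$ is a polytope whose vertices are basic Lagrange vectors. Then $\mathsf W(\bar x)$ depends only on the signs of the basic Lagrange vectors.

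## 5 A second order condition for isolated stationary points

**Definition 5.1** *Condition R* holds at $\bar x$ if there are no $d\ne0$, $y\ne0$, $\xi$ and $\eta$ such that $A^Ty=0$, $A^T\eta=H(y)d$ and

$$\Big(G(\bar x)+tAd+\tfrac{t^2}2\big(A\xi+Q(d)\big),\ y+t\eta\Big)\in\Lambda\quad\text{for all small }t>0.\tag{5.1}$$

Note that (5.1) is a finite disjunction of sign conditions on the coefficients. Any quadruple violating Condition R satisfies $y\in\mathcal F(\bar x)$ and

$$i\in\mathcal A,\quad A_id=0,\quad A_i\xi+Q_i(d)=0\qquad\text{for all }i\in E\cup I^*(y)\cup I^*(\eta).\tag{5.2}$$

**Lemma 5.1** *Condition R fails if and only if there are $x^k\to0$ with $t_k=\|x^k\|>0$, and $(z^k,y^k)\in\Lambda$ with $y^k\to y\ne0$, such that*

$$G(x^k)-z^k=o(t_k^2),\qquad DG(x^k)^Ty^k=o(t_k).\tag{5.3}$$

*Proof* If Condition R fails, evaluate $td+\frac12t^2\xi$ and the pair in (5.1) along a sequence $t\downarrow0$. Taylor's formula gives (5.3).

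Conversely, we may assume that $d^k=x^k/t_k\to d$ and that the signs of $(z^k,y^k)$ do not depend on $k$. Define the polyhedral cones

$$Z=\{v:v_i\in z_i^k\mathbb R_+,\ i\in\mathcal A\setminus\{0\}\},\qquad Y=\{v:v_i\in y_i^k\mathbb R_+,\ i\in\mathcal I\}.$$

By (5.3),

$$t_kAd^k+\tfrac12t_k^2Q(d)+o(t_k^2)\in Z,\qquad A^Ty^k=t_kH(y)d+o(t_k).$$

The cones $Z$, $Z+\operatorname{im}A$ and $A^TY$ are closed. Hence $Ad\in Z$ and $A^Ty=0$, and there are $\xi$ and $\eta\in Y$ with $A\xi+Q(d)\in Z$ and $A^T\eta=H(y)d$. Apart from the unrestricted component $z_0$, the signs of the pair in (5.1) arise from those of $(z^k,y^k)$ by inserting zeros. So this pair lies in $\Lambda$. □

**Theorem 5.1** *Consider all problems whose data have the same values and the same first and second derivatives at $\bar x$ as those of $P$. The following are equivalent:*

(i) *Condition R holds at $\bar x$.*

(ii) *For none of these problems is $\bar x$ a limit of other FJC points.*

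(iii) *For none of these problems is $\bar x$ a limit of other C-stationary points.*

*Proof* Condition R is the same for all these problems, so Lemma 5.1 gives (i) ⇒ (ii). Clearly (ii) ⇒ (iii).

Suppose that (i) fails, and take sequences as in Lemma 5.1 with $t_{k+1}\le t_k/4$. Adding $t_k^2$ to $y_0^k$ preserves their properties, so we may assume $y_0^k>0$. Let $\theta$ be smooth, equal to $1$ near $0$ and supported in $B(0,1/2)$. Put

$$\tilde G(x)=G(x)+\sum_k\theta\Big(\frac{x-x^k}{t_k}\Big)\Big[z^k-G(x^k)-\frac{y^k(y^k)^TDG(x^k)}{\|y^k\|^2}(x-x^k)\Big].\tag{5.4}$$

The terms have disjoint supports. By (5.3), the derivatives of order $p\le2$ of the $k$th term are $o(t_k^{2-p})$. Thus the sum is $C^2$ and vanishes to second order at $0$. Moreover, $\tilde G(x^k)=z^k$ and $D\tilde G(x^k)^Ty^k=0$. All $x^k$ are therefore C-stationary for $\tilde G$, and (iii) fails. □

Recall that a C-stationary point is *strongly stable* if some neighborhood of it contains exactly one C-stationary point of every $C^2$-close problem, and this point depends continuously on the problem.

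**Corollary 5.1** (a) *Condition R holds at every strongly stable C-stationary point.*

(b) *If C-MFCQ holds at $\bar x$, then Condition R holds for the objective $f+\frac\gamma2\|x-\bar x\|^2$ for all but finitely many $\gamma\in\mathbb R$.*

*Proof* (a) The tails of the sum in (5.4) are arbitrarily $C^2$-small.

(b) Let $(d,\xi,y,\eta)$ violate the condition for $\gamma$. Normalize so that $\|d\|=1$ and $y_0=1$. By (5.2) and $A^Ty=0$ we have $A_0d=0$. Hence $H(y)d+\gamma d=A^T\eta$ is orthogonal to

$$V=\{v:A_iv=0\text{ whenever }A_id=0\}.$$

Let $Y=\{y':y_0'=1,\ A^Ty'=0,\ I^*(y')\subset I^*(y)\}$. By (5.2), $(y'-y)^TQ(d)=0$ for all $y'\in Y$. So $(d,y)$ is a critical point, with value $-\gamma$, of the polynomial $v^TH(y')v$ on $(V\cap\mathbb S)\times Y$. Only finitely many pairs $(V,Y)$ occur, and by the semialgebraic Sard theorem [5] each has finitely many critical values. □

**Lemma 5.2** *Under Condition R there is $\kappa\in(0,1)$ with the following property. If $0<\|x\|\le\kappa$, $(z,y)\in\Lambda$, $y_0z_0=0$, $\|y\|_1=1$ and $\|G(x)-z\|_\infty\le\kappa\|x\|^2$, then*

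$$\operatorname{dist}(DG(x)^Ty,\ \mathbb Rx)>\kappa\|x\|.$$

*Proof* Otherwise there are such triples with $x^k=t_kd^k\to0$, $d^k\to d$ in $\mathbb S$, $y^k\to y$ and

$$G(x^k)-z^k=o(t_k^2),\qquad DG(x^k)^Ty^k=\lambda_kd^k+o(t_k).$$

We may assume that the $y^k$ have a common support. For $i$ in this support we have $z_i^k=0$. Hence $i\in\mathcal A$ and

$$A_id^k=-\tfrac12t_kQ_i(d)+o(t_k),\qquad DG_i(x^k)d^k=\tfrac12t_kQ_i(d)+o(t_k).$$

The second relation gives $\lambda_k=\frac12t_ky^TQ(d)+o(t_k)$. In particular $\lambda_k\to0$, so $A^Ty=0$. Summing the first relation with weights $y_i$ now gives $y^TQ(d)=0$. Thus $\lambda_k=o(t_k)$, which contradicts Lemma 5.1. □

Let $U(t,\delta)$ and $U_\tau(t,\delta)$ denote the sets of Lemma 4.1 for $z(u)=G(tu)/t^2$.

**Lemma 5.3** *Assume Condition R, and let $0<t<\kappa$ and $0<\delta'\le\delta\le\kappa$. Then $U(t,\delta')\subset U(t,\delta)$ is a homotopy equivalence, and $C_q(\bar x)\cong\tilde H_{q-1}(U(t,\delta))$.*

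*Proof* Put $X=M^{f(\bar x)}$ and $X_s=\{u\in\mathbb S:su\in X\}$. By (2.1) and Lemma 5.2, Lemma 2.1 applies to $G(su)/s^2$ with $\Omega=\mathbb S$ and $s\in(0,\kappa)$. So $X_t$ is a deformation retract of each $U(t,\delta)$. This proves the first claim.

By uniform continuity, choose $t=t_0>t_1>\dots\to0$ such that $X_s\subset U(s',\kappa)$ whenever $s,s'\in[t_{k+1},t_k]$. Consider the maps $su\mapsto s'\pi(u,s',1)$, where $s'$ moves linearly from $s$ to an endpoint of this interval. They deform the shell $X\cap\{t_{k+1}\le\|x\|\le t_k\}$ onto its inner or its outer boundary, keeping that boundary fixed.

Performing all inward deformations in succession contracts $X\cap B(0,t)$ to $0$. Finitely many outward deformations move any compact subset of $X\cap B(0,t)\setminus\{0\}$ into $tX_t$, so this punctured set has the homology of $X_t$. Excision and the exact sequence of the pair finish the proof. □

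## 6 Main results

**Theorem 6.1** *If Condition R holds at $\bar x\in M$, then for all $q$*

$$C_q(\bar x)\ \cong\ H_{q-1}\big(\operatorname{Tot}(N_\bullet)\big).$$

*Proof* Let $N_\tau^\beta$ be the open $\beta$-neighborhood of $N_\tau$ in $\mathbb S$. Since $N_\tau$ is compact and semialgebraic, $N_\tau\subset N_\tau^\beta$ is a homotopy equivalence for all small $\beta$ [5]. We consider only such $\beta$, and only $\delta\le\kappa$.

For small $t$, Lemma 4.1 applies, and the inequalities with $i\notin\mathcal A$ in the definition of $U_\tau(t,\delta)$ hold automatically. For $i\in\mathcal A$ we have, uniformly in $u\in\mathbb S$,

$$G_i(tu)/t^2=A_iu/t+\tfrac12Q_i(u)+o(1)\qquad(t\to0).\tag{6.1}$$

The proof has four steps.

*Step 1: For each $\beta$, we have $U_\tau(t,\delta)\subset N_\tau^\beta$ for all sufficiently small $t$ and $\delta$.*

Let $u^k\in U_\tau(t_k,\delta_k)$ with $t_k,\delta_k\to0$ and $u^k\to d$. Multiplying the defining inequalities by $t_k$ gives $\tau_iA_id\ge0$ for $i\in\mathcal A$. Summing them with weights $|y_i|$, where $y\in\mathcal F_\tau$, cancels the linear terms in (6.1) and gives $y^TQ(d)\ge0$. Hence $d\in N_\tau$, which proves the claim.

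Call $(\beta,\delta)$ *admissible* if these inclusions hold for all $\tau$ and all small $t$.

*Step 2: For given $\beta,\delta$ and all small $t$, every point of $N_\tau$ has distance less than $\beta$ from $U_\tau(t,\delta)$.*

Let $d\in N_\tau$. Since $y^TQ(d)\ge0$ on $\mathcal F_\tau$, Farkas' lemma gives $\xi$ with $\tau_i(A_i\xi+Q_i(d))\ge0$ for all $i\in\mathcal A$. Let $u_t$ be the normalization of $d+t\xi/2$. By (6.1),

$$\liminf_{t\to0}\ \tau_iG_i(tu_t)/t^2\ge0 .$$

So $u_t\in U_\tau(t,\delta)$ for small $t$, and $u_t\to d$. Apply this to a finite $\beta/2$-net of $N_\tau$.

*Step 3: For each admissible $(\beta,\delta)$ there is a smaller admissible $(\beta',\delta')$ such that, for all $\tau$ and all small $t$, the inclusion*

$$\big(N_\tau^{\beta'},U_\tau(t,\delta')\big)\subset\big(N_\tau^\beta,U_\tau(t,\delta)\big)\tag{6.2}$$

*is zero in homology.*

Let $\delta'\le\delta/2$ and $\beta'\le1/4$. Let $v$ be a convex combination of points of $U_\tau(t,\delta')$ that lie within $2\beta'$ of some $u\in\mathbb S$. By (6.1), for $i\in\mathcal A$,

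$$\tau_iA_iv/t\ \ge\ -\tfrac12\tau_iQ_i(u)-\delta/2-O(\beta')-o(1),$$

with a constant independent of $t$. The right-hand side is bounded and $|\,\|v\|-1|\le2\beta'$. So the same estimate holds for $v/\|v\|$, which lies within $4\beta'$ of $u$. Using (6.1) again, we can fix $\beta'\le\beta/5$ such that $v/\|v\|\in U_\tau(t,\delta)$ for all small $t$. Then choose $\delta'\le\delta/2$ by Step 1.

By Step 2, the open balls of radius $2\beta'$ centered in $U_\tau(t,\delta')$ cover $N_\tau^{\beta'}$. A subordinate partition of unity gives a continuous map $\varphi$ on $N_\tau^{\beta'}$ such that $\varphi(u)$ is a convex combination of centers within $2\beta'$ of $u$.

Consider the normalization of $(1-\lambda)u+\lambda\varphi(u)$, $\lambda\in[0,1]$. It stays in $N_\tau^\beta$. It lies in $U_\tau(t,\delta)$ if $\lambda=1$ or if $u\in U_\tau(t,\delta')$. Thus (6.2) is homotopic, as a map of pairs, to a map into $U_\tau(t,\delta)$.

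*Step 4: Conclusion.*

Apply Step 3 repeatedly to obtain admissible pairs $(\beta_\nu,\delta_\nu)$, $\nu=0,\dots,2l+1$. Fix one $t$ that is small enough for all of them, and put

$$\mathsf E_\nu=\operatorname{Tot}(N_\bullet^{\beta_\nu})\big/\operatorname{Tot}(U_\bullet(t,\delta_\nu)).$$

The map $\mathsf E_{\nu+1}\to\mathsf E_\nu$ is a homology isomorphism. For the numerators this follows from the choice of $\beta$. For the denominators it follows from Lemmas 4.1 and 5.3. The five lemma gives it for the quotients.

On the other hand, by Step 3 this map sends a cycle of filtration degree at most $p$ to a cycle homologous to one of filtration degree at most $p-1$. The degree filtration has $2l+1$ steps, so $\mathsf E_{2l+1}\to\mathsf E_0$ is zero in homology. Hence $\mathsf E_0$ is acyclic, and

$$H_{q-1}(\operatorname{Tot}(N_\bullet))\cong H_{q-1}(\operatorname{Tot}(U_\bullet(t,\delta_0)))\cong\tilde H_{q-1}(U(t,\delta_0))\cong C_q(\bar x).\qquad\square$$

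A common triangulation of the sets $N_\tau$ turns $\operatorname{Tot}(N_\bullet)$ into a finite complex. For $L=\emptyset$ there is a single pattern, and $C_q(\bar x)\cong\tilde H_{q-1}(N_\tau)$. The case $N_\tau=\emptyset$ is then the classical second order sufficient condition [4].

Next we describe when the formula becomes purely combinatorial. For a C-stationary point $\bar x$ consider two conditions.

**B1** For every $y\in\mathcal L(\bar x)$, the rows $A_i$, $i\in E\cup I^*(y)$, span $K^\perp$.

**B2** The form $H(y)|_K$ is nonsingular and is the same for all $y\in\mathcal L(\bar x)$.

We call $\bar x$ *simple* if C-MFCQ, B1 and B2 hold. We then write $QI$ for the number of negative eigenvalues of $H(y)|_K$. A point is *nondegenerate* in the sense of [11] exactly when it is simple and satisfies MPCC-LICQ. Its *C-index* is then $QI$ plus the number of biactive pairs with negative multipliers.

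The Lagrange vectors lie in the $\hat N$-dimensional affine space

$$\mathcal Y=\{y:\ y_0=1,\ A^Ty=0,\ y_i=0\ (i\notin\mathcal A)\}.$$

By linear algebra, B1 says that at each Lagrange vector the vanishing coordinates $y_i$, $i\in\mathcal A\setminus E$, are independent affine functions on $\mathcal Y$.

**Lemma 6.1** *Let $\bar x$ be C-stationary and satisfy C-MFCQ, B1 and Condition R. Then $C_q(\bar x)$ is the homology in degree $q-1$ of $\bigoplus_\tau\tau\otimes\tilde S(N_\tau)$, where $\tau$ runs over the generators of $\mathsf W(\bar x)$ and*

$$N_\tau=\{d\in K\cap\mathbb S:\ d^TH(y)d\le0\text{ for all }y\in\mathcal L_\tau\}.\tag{6.3}$$

*Proof* Add a large multiple of $\sum_{i\in E}G_i$ to $f$. This does not change $f$ on $M$ near $\bar x$. It translates $\mathcal L(\bar x)$ and preserves the Lagrange functions, the multiplier complex and, by Theorem 5.1, Condition R. So we may assume that $y_i>0$ for all $i\in E$ and $y\in\mathcal L(\bar x)$.

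Let $\mathcal F_\tau=\{0\}$. Gordan's theorem gives $d^0\in\mathbb S$ with $\tau_iA_id^0>0$ for all $i\in\mathcal A$ with $\tau_i\ne0$, including $i=0$. Then $N_\tau$ is the trace on $\mathbb S$ of a convex cone containing $d^0$ but not $-d^0$, so it is contractible. These patterns therefore form an acyclic subcomplex of $\operatorname{Tot}(N_\bullet)$, which we factor out.

The remaining patterns equal $(+,+)$ on all pairs outside $I_{rs}$, and they correspond to the generators of $\mathsf W(\bar x)$. For such a pattern let $y\in\mathcal L_\tau$ and $d\in N_\tau$. The numbers $y_iA_id$ are nonnegative and sum to zero, so B1 gives $d\in K$. This proves (6.3), and Theorem 6.1 gives the claim. □

**Theorem 6.2** *A simple C-stationary point satisfies Condition R, and*

$$C_q(\bar x)\ \cong\ H_{q-QI}\big(\mathsf W(\bar x)\big).$$

*Proof* Suppose that $(d,\xi,y,\eta)$ violates Condition R. By C-MFCQ we may take $y_0=1$. From (5.2) and B1 we get $d\in K$, and $w^TH(y)d=\eta^TAw=0$ for all $w\in K$. This contradicts B2.

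By B2, all sets in (6.3) equal one set $N$, which is homotopy equivalent to a sphere of dimension $QI-1$. The complex in Lemma 6.1 is therefore $\mathsf W(\bar x)\otimes\tilde S(N)$, and the Künneth formula applies. □

**Theorem 6.3** *Let C-MFCQ hold on $M$. For almost every $c\in\mathbb R^n$, all C-stationary points of $f_c(x)=f(x)-c^Tx$ on $M$ are simple.*

*Proof* For $B\subset\mathcal I\setminus\{0\}$, let $M_B$ be the $C^2$ manifold on which the $G_i$, $i\in B$, vanish and have independent gradients. Consider the $C^1$ map between $n$-dimensional manifolds

$$\Phi_B:M_B\times\mathbb R^B\to\mathbb R^n,\qquad\Phi_B(x,v)=\nabla f(x)-\sum_{i\in B}v_i\nabla G_i(x).$$

Let $Z_B\subset M_B$ be the set where some $G_i|_{M_B}$, $i\ne0$, has zero derivative and nonzero Hessian. By the implicit function theorem, $Z_B$ lies in countably many $C^1$ hypersurfaces of $M_B$. Exclude, for all $B$, the critical values of $\Phi_B$ and the image of the null set

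$$\{(x,v):\ x\in Z_B\text{ or some }v_i=0\}.$$

By Sard's theorem, this excludes a null set of vectors $c$.

Let $c$ not be excluded, let $\bar x$ be C-stationary for $f_c$, and let $y\in\mathcal L(\bar x)$. Choose a basis $B_0$ among the gradients indexed by $I^*(y)$, and extend it to a basis $B$ of the active constraint gradients. Then $c=\Phi_B(\bar x,v)$ for some $v$ that vanishes on $B\setminus B_0$. Hence $B=B_0$, which proves B1.

The tangent space of $M_B$ at $\bar x$ is $K$. Since $c$ is a regular value, the Hessian of $f_c|_{M_B}$ at $\bar x$ is nonsingular. Every active constraint, restricted to $M_B$, has zero derivative at $\bar x$. Its Hessian vanishes as well, because $\bar x\notin Z_B$.

For any $y'\in\mathcal L(\bar x)$ the Lagrange function is stationary at $\bar x$ in $\mathbb R^n$. So $H(y')|_K$ is the Hessian of its restriction to $M_B$, which equals that of $f_c|_{M_B}$. This proves B2. □

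If $M$ is also compact, Theorems 3.1, 6.2 and 6.3 give the Morse inequalities

$$\dim H_q(M;\mathbb F)\le\sum_{x}\dim H_{q-QI(x)}(\mathsf W(x);\mathbb F)$$

for almost every $c$ and every field $\mathbb F$. The sum runs over the finitely many C-stationary points of $f_c$.

Under C-MFCQ, Assumption A2 of [9] says that no Lagrange vector vanishes in both components of a biactive pair. If $\mathcal L(\bar x,I)\ne\emptyset$, define a simplicial complex $\Delta_I$ as follows. Its faces are the sets of indices from pairs in $I^c$ at which some $y\in\mathcal L(\bar x,I)$ vanishes simultaneously. We put $\tilde H^{-1}(\{\emptyset\})=\mathbb Z$.

**Corollary 6.1** *If $\bar x$ is simple and A2 holds, then*

$$C_q(\bar x)\ \cong\bigoplus_{I:\ \mathcal L(\bar x,I)\ne\emptyset}\tilde H^{\,QI+|I^c|-q-1}(\Delta_I).$$

*Proof* By A2, no generator of $\mathsf W(\bar x)$ contains $(0,0)$. So the differential preserves the set $I$ of pairs carrying $(+,+)$, and the complex splits according to $I$.

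For fixed $I$, a generator is determined by its zero set $Z\in\Delta_I$ and has degree $|I^c|-|Z|$. Modulo $(0,0)$, the generators $(-,-)$, $(-,0)$ and $-(0,-)$ form the augmented cochain complex of two points. Tensor products of such complexes correspond to joins. The summand for $I$ is therefore the augmented cochain complex of $\Delta_I$, regraded as stated. Now apply Theorem 6.2. □

For a nondegenerate point this gives one copy of $\mathbb Z$, in the degree of the C-index, in agreement with [11].

When B2 fails, the index varies over $\mathcal L(\bar x)$. Let $\mathcal L^\circ$ be the set of Lagrange vectors such that $y_j>0$ for all active $j\in J$, and such that each biactive pair is either positive in both components or nonpositive in both. For $y\in\mathcal L^\circ$ put

$$\iota(y)=\#\{\text{nonpositive biactive pairs}\}+\#\{\text{nonpositive eigenvalues of }H(y)|_K\}.$$

Write $\chi(\bar x)=\sum_q(-1)^q\operatorname{rank}C_q(\bar x)$. Let $\chi_c$ be the additive Euler characteristic of semialgebraic sets, which takes the value $(-1)^e$ on an open $e$-cell.

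**Theorem 6.4** *Let $\bar x$ be C-stationary and satisfy C-MFCQ, B1 and Condition R. Then*

$$\chi(\bar x)=(-1)^{\hat N}\sum_p(-1)^p\,\chi_c\{y\in\mathcal L^\circ:\iota(y)=p\}.$$

*Proof* Lemma 6.1 gives $\chi(\bar x)=\sum_\tau(-1)^{\deg\tau}(1-\chi_c(N_\tau))$. Suppose that $\tau$ has $b$ nonpositive pairs and $\zeta$ zeros, so that $\deg\tau=b-\zeta$. By B1, $\mathcal L_\tau$ has dimension $e=\hat N-\zeta$, and its relative interior $O_\tau$ is obtained by making all its inequalities strict. The sets $O_\tau$ partition $\mathcal L^\circ$.

Consider the set $\{(y,d)\in O_\tau\times(K\cap\mathbb S):d^TH(y)d\le0\}$. Its fiber over $d$ is the complement in $O_\tau$ of a relatively open convex set. That fiber has $\chi_c=(-1)^e$ if $d\in N_\tau$, and $\chi_c=0$ otherwise. Its fiber over $y$ is compact and homotopy equivalent to a sphere of dimension $\iota(y)-b-1$. Fubini's theorem for $\chi_c$ [19] yields

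$$(-1)^e\chi_c(N_\tau)=\int_{O_\tau}\big(1-(-1)^{\iota-b}\big)\,d\chi_c .$$

Hence $(-1)^{\deg\tau}(1-\chi_c(N_\tau))=(-1)^{\hat N}\int_{O_\tau}(-1)^\iota\,d\chi_c$. Summation over $\tau$ finishes the proof. □

We now turn to perturbed problems.

**Theorem 6.5** *Let $\bar x$ be C-stationary and satisfy C-MFCQ and Condition R. Let $\varepsilon>0$ be small. Then every problem $\tilde P$ that is sufficiently $C^1$-close to $P$ on $B(\bar x,2\varepsilon)$ has the following properties.*

(i) *If $C_*(\bar x)\ne0$, then $\tilde P$ has a C-stationary point in $B(\bar x,\varepsilon)$.*

(ii) *Suppose that all C-stationary points of $\tilde P$ in $B(\bar x,\varepsilon)$ are nondegenerate, and that $\nu_q$ of them have C-index $q$. Then $\nu_q\ge\dim C_q(\bar x;\mathbb F)$ for every field $\mathbb F$, and $\sum_q(-1)^q\nu_q=\chi(\bar x)$.*

*Proof* Choose $\varepsilon\le\kappa$ such that C-MFCQ holds on $M\cap B(0,\varepsilon)$ and $\bar x=0$ is the only FJC point there. Add the constraint $\varepsilon^2-\|x\|^2\ge0$ to $P$ and to $\tilde P$.

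By Lemma 5.2 with $z=G(x)$, every nonzero Fritz John vector of the enlarged problem $P$ at a point with $\|x\|=\varepsilon$ has $y_0G_0(x)\ne0$. So this problem satisfies C-MFCQ everywhere. By compactness, there are $a<f(\bar x)<b$ such that $\bar x$ is its only FJC point with value in $[a,b]$. Theorem 3.1 and Lemma 3.1 give

$$H_*(\tilde M^b,\tilde M^a)\cong C_*(\bar x).$$

Since $\Lambda$ is closed, the FJC points of the enlarged problem $\tilde P$ with value in $[a,b]$ lie near $\bar x$. They are exactly the C-stationary points of the original $\tilde P$ in $B(0,\varepsilon)$. Theorem 3.1 now gives (i), and the Morse relations give (ii). □

**Example 6.1** Consider, at $\bar x=0$, the problem

$$\min x_3\quad\text{s.t.}\quad\min\{x_3-x_1^2+2x_2^2,\ x_3+2x_1^2-x_2^2\}=0 .$$

C-MFCQ and B1 hold. The multipliers are $(\rho,1-\rho)$ with $\rho\in[0,1]$, and $H|_K=\operatorname{diag}(6\rho-4,\,2-6\rho)$. A violation of Condition R would need $\rho\in\{1/3,2/3\}$ and a nonzero $d\in K$ on a coordinate axis, while (5.2) would force $d_1^2=d_2^2$. So Condition R holds.

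The only generator of $\mathsf W(\bar x)$ is $(+,+)$, and its set (6.3) consists of four arcs. Thus $C_1(\bar x)=\mathbb Z^3$ and the other critical groups vanish. Every small nondegenerate perturbation has at least three nearby points of C-index one.

**Example 6.2** Let $\Delta$ be a nonempty subcomplex of the boundary of a $k$-simplex. The barycentric subdivision of that boundary is the nerve of the facets of the permutohedron

$$\Pi=\{\lambda\in\mathbb R^k:\ell_m(\lambda)\ge0,\ m\in L\},$$

which is a simple polytope. Scale the affine functions $\ell_m$ so that $\ell_m<1$ on $\Pi$. The subdivision of $\Delta$ is the subcomplex induced by some set of $v$ facets. Put $\epsilon_m=-1$ for these facets and $\epsilon_m=1$ for the others.

Choose $\hat A\in\mathbb R^{2l\times n}$ of rank $n=2l-k$ and $c\in\mathbb R^n$ such that

$$\{y:\hat A^Ty=c\}=\big\{\big(\epsilon_m\ell_m(\lambda),\ \epsilon_m(1-\ell_m(\lambda))\big)_{m\in L}:\lambda\in\mathbb R^k\big\}.$$

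Let $f(x)=c^Tx$ and $(r_m,s_m)_{m\in L}=\hat Ax$. Then $\mathcal L(0)$ is a copy of $\Pi$, and A2 holds. On $\ker\hat A^T$ the two components of each pair are opposite, so C-MFCQ holds. Since $\Pi$ is simple and $K=\{0\}$, B1 and B2 hold. Corollary 6.1 gives

$$C_q(0)\cong\tilde H^{v-q-1}(\Delta).$$

Hence every finitely generated abelian group is a critical group. If $\Delta$ is a point, all critical groups of this C-stationary point vanish. If $\Delta$ is the real projective plane, the only nonzero group is $\mathbb Z_2$. Then the signed count is zero, and yet a C-stationary point survives every small perturbation.

Finally, we return to strong stability. For $y\in\mathcal L(\bar x,I)$, let $Z^+(y)$ and $Z^-(y)$ be the sets of indices at which $y$ vanishes in the pairs of $I$ and of $I^c$, respectively. Let $Z(y)$ be their union.

Assume that $J=\emptyset$, $\hat N\ge1$ and $K=\{0\}$, and that C-MFCQ, A2 and B1 hold at the C-stationary point $\bar x$. These are the hypotheses of [9, Theorem 6.3]. That theorem states that $\bar x$ is strongly stable if and only if $\mathcal L(\bar x)=\mathcal L(\bar x,I)$ for some $I$ and, for all distinct basic $y^1,y^2$, some $\alpha$ parallel to $\mathcal Y$ satisfies

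$$\alpha>0\text{ on }Z(y^1)\setminus Z(y^2),\quad\alpha=0\text{ on }Z(y^1)\cap Z(y^2),\quad\alpha<0\text{ on }Z(y^2)\setminus Z(y^1).\tag{6.4}$$

**Corollary 6.2** *Under these hypotheses, $\bar x$ is strongly stable if and only if $\mathcal L(\bar x)=\mathcal L(\bar x,I)$ for some $I$ and this polytope is a combinatorial product in the following sense. For all basic $y^1,y^2$ there is a basic $y^{12}$ with $Z^+(y^{12})=Z^+(y^1)$ and $Z^-(y^{12})=Z^-(y^2)$.*

*Proof* If the product property holds, then $\alpha=y^{21}-y^{12}$ satisfies (6.4).

Conversely, let $\bar x$ be strongly stable. By B1, $\mathcal L(\bar x,I)$ is a simple polytope of dimension $\hat N$. The zero sets of adjacent vertices $y^1,y^2$ differ by the exchange of an index $i\in Z(y^1)$ for an index $j\in Z(y^2)$. The vector $\alpha$ in (6.4) is then a multiple of $y^2-y^1$, so $y_i^2$ and $y_j^1$ have the same sign. Hence $p=|Z^-(y)|$ is the same at all vertices, and $\dim\Delta_I=p-1$. We may assume $p\ge1$.

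For a vertex $y$, the face on which the coordinates in $Z^+(y)$ vanish is a simple $p$-polytope. The sets $Z^-$ of its vertices are the facets of a $(p-1)$-sphere in $\Delta_I$. They form a nonzero top-dimensional cycle over $\mathbb Z_2$.

Nondegenerate problems are dense [11], and a nearby one has exactly one C-stationary point near $\bar x$. By Theorem 6.5, Corollary 6.1 and universal coefficients, $\dim\tilde H_{p-1}(\Delta_I;\mathbb Z_2)\le1$. So all these cycles coincide. The sets $Z^-$ that occur together with $Z^+(y)$ therefore do not depend on $y$, which is the product property. □

In [9, Example 6.2] the four basic Lagrange vectors have the zero sets $\{\sigma_1\text{ or }\rho_2\}\cup\{\rho_3\text{ or }\sigma_3\}$. So strong stability can be read off without solving (6.4). There $|I^c|=2$ and $\Delta_I$ consists of two points. The only nonzero critical group is $C_1(\bar x)=\mathbb Z$.

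## 7 Final remarks

Without MPCC-LICQ, the role of the C-index passes to a chain complex built on the whole set of multipliers. Theorem 6.1 provides this complex whenever the derivatives up to order two force the point to be isolated. At simple points it reduces to the sign patterns of the basic Lagrange vectors. These vectors were introduced in [9] for the study of strong stability, and together with the quadratic index they turn out to determine the change in homology.

The results concern homology and do not identify the attaching maps up to homotopy. The complexes may have exponentially many generators, and we make no claim about efficient computation. If Condition R fails, Theorem 5.1 shows that derivatives up to order two cannot even guarantee that the point is isolated.
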